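# Exact Graphical Equilibria on Trees with Separable Piecewise-Linear Utilities: Two Goods Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kakade, Kearns and Ortiz [2004] compute $\varepsilon$-equilibria of graphical economies on trees, for a fixed degree and number of goods, in time polynomial in $1/\varepsilon$. We determine when this can be improved to $\log(1/\varepsilon)$, or to exact computation, for positive endowments and explicitly given separable, piecewise-linear, concave, strictly increasing utilities. Our results are: (1) with three goods, both problems are PPAD-hard even when the graph is a *path*; (2) with two goods, an exact equilibrium can be computed in polynomial time on *every* tree, whatever its degrees.

## 1 Introduction

In the exchange model of Arrow and Debreu [1954], each good has one price. An economy with few goods therefore has few unknowns, however many consumers it contains. Devanur and Kannan [2008] used this to compute exact equilibria in polynomial time for piecewise-linear concave utilities and any fixed number of goods.

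In the *graphical economies* of Kakade, Kearns and Ortiz [2004], consumers trade only with their neighbors, and every seller has her own prices. The number of unknowns now grows with the population. Nevertheless, their algorithm **ADProp** finds an $\varepsilon$-equilibrium on a tree in time polynomial in the number of consumers and in $1/\varepsilon$, when the degree and the number of goods are fixed. It is natural to ask whether the dependence on $1/\varepsilon$ is only an artifact of the grid that **ADProp** searches, and whether trees admit exact algorithms as complete graphs do.

We answer this question for separable piecewise-linear concave utilities, under the usual conditions that utilities are strictly increasing and endowments are positive. We prove the following:

- **A lower bound for three goods.** Computing an exact equilibrium on a path is PPAD-hard. Unless PPAD $\subseteq$ FP, no algorithm finds $\varepsilon$-equilibria there in time polynomial in the input length and $\log(1/\varepsilon)$. The hard economies meet all the hypotheses of **ADProp**, and the same consumers would be easy to solve exactly on a complete graph.
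- **An algorithm for two goods.** A message-passing algorithm, which we call **OfferProp**, computes an exact equilibrium on any tree in polynomial time. For this class of economies it removes both the approximation error of **ADProp** and its exponential dependence on the degree.

Both results rest on a feature of the graphical model: a consumer can sell a good for more than she pays for it only if she sells her *entire* endowment of it to others. With two goods, this lets us freeze part of a subtree once a consumer sells out, which keeps messages small. With three goods, the income of a sold-out consumer can carry a price from one local market to the next, which lets a path compute.

## 2 A Brief History of Equilibria on Trees

The closest earlier work concerns games. Elkind, Goldberg and Goldberg [2006] computed exact Nash equilibria of two-action graphical games on paths and proved PPAD-hardness for bounded pathwidth. Their algorithm passes on only a well-chosen part of each best-response set, and we borrow that idea in Section 5. Deligkas, Fearnley and Savani [2020] proved PPAD-hardness for polymatrix games on trees with twenty actions and, in their extended version, on paths with four hundred. We follow their plan of evaluating a two-dimensional Brouwer function with constant memory. Reaching three goods requires a different simulation, with only three registers and reversible instructions.

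For classical markets, separable piecewise-linear concave utilities are PPAD-hard when the number of goods is unbounded (Chen et al. [2009a], Vazirani and Yannakakis [2011]), even with constant clearing error (Deligkas et al. [2024]). Our use of consumers who confine a price to a narrow band descends from the price-regulating markets of Chen et al. [2009a]. Chen and Teng [2010] obtained hardness with four goods on planar graphs in a different model, where utilities depend on the consumption of neighbors. Andrade et al. [2021] gave an approximation algorithm for graphical economies with resale under weak gross substitutes. We know of no earlier hardness result for graphical economies on trees, and no earlier exact polynomial-time algorithm for the two-good class treated here.

We also use four standard tools: sampling to tolerate rounding failures (Daskalakis et al. [2009], Chen et al. [2009b]), uncomputation (Bennett [1973]), formula balancing (Brent [1974]), and the description of equilibria by linear complementarity conditions in money variables (Garg et al. [2015]).

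## 3 Graphical Economies with Separable Utilities

There are $k$ goods and $n$ consumers, who form the vertices of a connected graph. Let $N(v)$ consist of $v$ and her neighbors. Consumer $v$ has an endowment $e^v$, which she sells at prices $p^v$. She buys a bundle $x^{vw}\ge0$ from each $w\in N(v)$, subject to
$$\sum_w p^w\cdot x^{vw}\le p^v\cdot e^v,$$
and receives utility $u_v(x^v)$, where $x^v=\sum_w x^{vw}$. Her *buying price* for good $h$ is $q^v_h=\min_{w\in N(v)}p^w_h$.

In an *equilibrium*, every plan is optimal and $\sum_w x^{wv}=e^v$ for all $v$. In an *$\varepsilon$-equilibrium*, every plan is affordable and attains at least $1-\varepsilon$ times the optimal utility, and $(1-\varepsilon)e^v\le\sum_w x^{wv}\le e^v$.

We make two assumptions throughout.

**Assumption I:** *(Separable Utilities)* $u_v(x)=\sum_h u_{vh}(x_h)$, where each $u_{vh}$ is concave and piecewise linear, has positive slopes, and vanishes at $0$.

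**Assumption II:** *(Positive Endowments)* Every $e^v_h$ is positive.

The input lists the endowments, slopes and kinks as rationals, and $L$ denotes its length. An equilibrium exists by Theorem 1 of Kakade et al. [2004]. Concavity gives $u_v((1+\gamma)x)\le(1+\gamma)u_v(x)$ for $\gamma\geq0$, so their growth condition holds with constant $1$.

We write $z^+=\max(z,0)$, $z^-=(-z)^+$, and $\operatorname{med}$ for the median. We use two elementary facts.

1. At equilibrium all prices are positive, budgets are exhausted, and $v$ buys good $h$ only at the price $q^v_h$. Also $u_v(x^v)\ge u_v(e^v)$, since she could buy back her endowment.
2. A bundle $x$ that exhausts a positive budget at prices $q$ is optimal if and only if there is a *multiplier* $\lambda>0$ such that each $\lambda q_h$ lies between the right and left slopes of $u_{vh}$ at $x_h$. (The left slope at $0$ is $+\infty$.) A multiplier for one optimal bundle is a multiplier for all of them.

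The following lemma, proved in Section 7.1, lets us work with exact equilibria from now on.

**Lemma 1.** *(Rounding) There is a polynomial $\pi$ such that any $2^{-\pi(L)}$-equilibrium can be converted in polynomial time into an exact rational equilibrium.*

## 4 Three Goods on a Path

**Theorem 1.** *(Hardness) Under Assumptions I and II, computing an equilibrium with three goods on a path is PPAD-hard. So is computing a $2^{-\pi(L)}$-equilibrium. This holds even if each $u_{vh}$ has at most four pieces, all slopes lie in $[1/4,4]$, and each $e^v_h$ equals $1$ or a common value $M=O(n)$.*

We first describe the mechanism informally.

### 4.1 Local Price Variation as Memory

One good will serve as money. The prices of the other two give each stretch of the path two real registers. A third number becomes available wherever a price drops.

Suppose that a consumer owns one unit of a good that costs $P$ on her left and $P'<P$ on her right. She sells her unit to the left and spends the proceeds on the same good to the right. The market on the right then receives a demand of value $P$, although none of its members trades at that price. This lets market clearance enforce a recurrence of order three.

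The center of the path will hold a point $(X,Y)$ of the plane, and each arm will test one coordinate of a fixed-point equation at that point.

### 4.2 Three-Register Programs

We reduce from the following problem, which is PPAD-complete (Chen and Deng [2009]). A Boolean circuit colors the grid $\{0,\dots,K-1\}^2$ with colors $1,2,3$, where $K$ is a power of two. A point $(X,Y)$ has color $1$ if $X\le0$. Otherwise it has color $2$ if $Y\le0$, and otherwise it has color $3$ if $\max(X,Y)\ge K-1$. The remaining colors are arbitrary. The task is to find a *trichromatic* unit square, one with all three colors among its corners. The boundary rules extend the coloring to $\mathbb Z^2$ without creating new trichromatic squares.

A *ramp* is a function $\varphi(r)=a+b\operatorname{med}(\alpha,r,\beta)$ with rational parameters and $\alpha\le\beta$. Its *slope* is $|b|$. A *program* acts on three real registers by instructions $R\leftarrow R+\varphi(R')$, where $R\ne R'$ and $\varphi$ is a ramp.

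**Lemma 2.** *(Programs) From the coloring circuit one can construct, in polynomial time, programs $\Pi_X$ and $\Pi_Y$ with the following property. Suppose that on input $(X,Y,0)\in\mathbb R^3$, $\Pi_X$ leaves $0$ in the first register and $\Pi_Y$ leaves $0$ in the second. Then some trichromatic square has a corner within $\ell_\infty$-distance $2$ of $(X,Y)$.*

The proof is in Section 7.2.

By inserting idle steps (with $\varphi=0$), we can make a program update its registers in rotation. It then becomes a recurrence
$$r_{i+1}=r_{i-2}+\varphi_i(r_{s(i)}),\qquad s(i)\in\{i-1,i\},\qquad i=1,\dots,m,$$
with $r_{-1}=0$. We take $m$ to be a multiple of $3$, so that $r_{m+1}$ is the final content of the register that began as $r_1$.

The *right arm* runs $\Pi_Y$ with $(r_0,r_1)=(X,Y)$. The *left arm* runs $\Pi_X$ with $(r_0,r_1)=(-Y,X)$. For this we rewrite $\Pi_X$ to store the negative of its second register, which only changes signs in its ramps. We use the same notation for both arms and give them the same length $m$.

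Prices will represent $r_i$ at a signed scale $\delta_i\neq0$. For a number $\delta>0$ fixed below, put $\delta_1=\delta$ and $\delta_{-1}=-\delta$ in both arms. Put $\delta_0=\delta$ on the right and $\delta_0=-\delta$ on the left. We choose the other scales so that
$$\delta_i\delta_{i-2}<0,\qquad \left|\frac{\delta_{i+1}}{\delta_{i-2}}\right|\in\{1,\tfrac12\},\qquad \text{slope}(\varphi_i)\le\left|\frac{\delta_{s(i)}}{\delta_{i-2}}\right|. \tag{1}$$

The first condition just fixes the signs. To meet the third, precede each instruction by idle rounds that halve the scale of its target register until the condition holds. If all slopes are at most $2^b$, with $b\ge0$, the smallest scale falls by a factor of at most $2^{b+1}$ per instruction. Hence $m$ remains polynomial.

Let $C\ge1$ bound $\sum_i\sup|\varphi_i|$ in each arm, as well as the absolute values of all breakpoints of the ramps. Set $B=3C$ and $\delta=1/(8mB)$.

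The economy will enforce the recurrence only where its prices are not pressed against a floor or a ceiling.

**Definition 1.** *A* relaxed run *consists of a point $(X,Y)$ and, in each arm, values $r_0,\dots,r_m\in[-B,B]$ with $(r_0,r_1)$ as above. Setting $r_{-1}=r_{m+1}=0$ and*
$$\Delta_i=r_{i+1}-r_{i-2}-\varphi_i(r_{s(i)}),$$
*we require, for $1\le i\le m$, that $\Delta_i>0$ implies $r_i=B$ and that $\Delta_i<0$ implies $r_i=-B$.*

The sign change between the two arms rules out spurious solutions.

**Lemma 3.** *(Relaxed Runs Are Exact) In a relaxed run every $\Delta_i$ is zero. Hence $(X,Y)$ satisfies the hypothesis of Lemma 2.*

*Proof.* Suppose that $r_1>C$ and $r_0>-2C$ in one arm. We claim that each $r_j$ is at least the initial content of its register minus $\sum_{i<j}\sup|\varphi_i|$. If this holds up to index $j\le m$, then $r_j>-B$. So $\Delta_j\ge0$, and the claim holds for $j+1$. It follows that $r_{m+1}\ge r_1-C>0$, a contradiction.

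The same argument applies with signs reversed. Thus in either arm, $|r_1|>C$ implies both $|r_0|>C$ and $r_0r_1<0$. In the right arm this says that $|Y|>C$ implies $|X|>C$ and $XY<0$. In the left arm it says that $|X|>C$ implies $|Y|>C$ and $XY>0$. So $|X|,|Y|\le C$. Induction on $j$ now gives $|r_j|\le C+\sum_{i<j}\sup|\varphi_i|<B$ and $\Delta_j=0$. □

### 4.3 The Economy

The goods are $0$ (money), $1$ and $2$. The path is divided into blocks. There is a central block $T_0$, and each arm continues outward with its own blocks $T_1,\dots,T_{m-1}$. Put $T_m=\emptyset$.

*Markets.* For $2\le i\le m$, the member of $T_{i-1}$ nearest the center is the *border trader of market $i$*. *Market $i$* consists of the other members of $T_{i-1}\cup T_i$. Market $1$ is $T_0\cup T_1$, and market $0$ of each arm is market $1$ of the other arm.

On the right, the odd markets are markets for good $2$ and the even ones for good $1$. On the left the goods are exchanged. Thus the border trader of market $i$ stands between markets $i-2$ and $i$, which trade the same good. She owns one unit of that good. Every other endowment in the economy is $M=37000n$.

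Set $c_0=7/4$ and $c_i=7/4-(i-1)/(2m)$ for $i\ge1$. The *band* of market $i$ is
$$J_i=[\,c_i-B|\delta_i|,\ c_i+B|\delta_i|\,].$$
Since $B|\delta_i|\le1/(8m)$, all bands lie in $(1,2)$, and $J_{i-2}$ lies strictly above $J_i$ for $i\geq2$. A price $P_i$ in market $i$ encodes the value
$$r_i=(P_i-c_i)/\delta_i. \tag{2}$$
Our choice of $\delta_0$ and $\delta_1$ ensures that if the right arm starts with $(X,Y)$, then the left starts with $(-Y,X)$.

*Consumers.* We describe utilities by their slopes as functions of the net trade $z=x-e$.

- A *plain consumer with target* $\omega\in[-4,4]^3$ has one kink in each good $h$, at $z_h=\omega_h$. Her slopes are $2$ and $1/4$ for money, and $4$ and $1/4$ for each other good.
- For $h\in\{1,2\}$, an *$h$-buyer* is the same, except that her slope in good $h$ is $1$ on $[\omega_h,\omega_h+20]$. An *$h$-seller* instead has slope $1$ on $[\omega_h-20,\omega_h]$.
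- The border trader of a market for good $h$ is an $h$-buyer with target $0$.
- The *stabilizer* of market $i$, for $1\le i\le m$, belongs to $T_{i-1}$. Her utility for money is linear with slope $1$. In the good of market $i$ her slopes are $4,\ \max J_i,\ \min J_i,\ 1/4$, with kinks at $-1000,\ 0,\ 1000$. In the remaining good her slopes are $4$ and $1/4$, with the kink at $0$.

Let $\ell=-(\omega_0+\omega_1q_1+\omega_2q_2)$ be an affine function of the prices $q_1,q_2$ of goods $1,2$ in a block. To *install* the term $\ell^+$ in good $h$, we add to the block an $h$-buyer with target $\omega$ and a plain consumer with target $-\omega$. To install $-\ell^+$, we add an $h$-seller with target $-\omega$ and a plain consumer with target $\omega$.

Let $\nu_i\le2$ be the number of border traders adjacent to market $i$ and holding one unit of its good, not counting its own border trader. Put $c_{-1}=0$ and $r_{m+1}=0$. For each arm and each $1\le i\le m$, we install in the good of market $i$ the function
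$$F_i=-\delta_{i-2}\,r_{i+1}+\delta_{i-2}\,\varphi_i(r_{s(i)})+\nu_iP_i-c_{i-2}, \tag{3}$$
which is a function of prices through (2).

To split $F_i$ into terms, use $\ell=\ell^+-(-\ell)^+$ and
$$\varphi(r)=\varphi(\alpha)+b(r-\alpha)^+-b(r-\beta)^+.$$
For $i<m$, the first summand of (3) gives two terms, which we place in $T_i$. The rest gives four terms, which we place in $T_{i-1}$. By (1), and because the breakpoints of the ramps correspond to prices inside the bands, all coefficients have absolute value at most $4$.

The blocks contain no other consumers. So $T_0$ has at most $18$ members, every other block has between $2$ and $14$, and every market has at most $32$.

### 4.4 Proof of Hardness

Fix any equilibrium of this economy. We first show that prices can change only at border traders.

**Lemma 4.** *(Price Propagation) Everyone consumes a positive amount of money, and money has a single price. All members of market $i$ buy and sell its good at a single price $P_i$. The border trader of market $i$ sells that good at $\max(P_{i-2},P_i)$ and buys it at $\min(P_{i-2},P_i)$.*

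*Proof.* Let $U_h(z_h)$ be a consumer's gain in utility from the net trade $z_h$ in good $h$. All kinks lie in $[-1000,1000]$. Comparing slopes outside this interval gives
$$U_0(z)\le z+6000,\qquad U_h(z)\le z-\tfrac12|z|+6000\quad(h=1,2).$$
By Fact 1, every consumer therefore satisfies
$$0\le z_0+z_1+z_2-\tfrac12(|z_1|+|z_2|)+18000. \tag{4}$$

Net trades sum to zero, so summing (4) gives $\sum_v(|z^v_1|+|z^v_2|)\le36000n$. Inequality (4) also gives $z_0^-\le\frac12(|z_1|+|z_2|)+18000$. Hence $\sum_v(z^v_h)^-\le36000n<M$ for all three goods. In particular, everyone consumes money. The net flow of a good across an edge is the total net trade on one side of it, so every net flow is less than $M$.

Now suppose that $v,w$ are adjacent and $q^v_h>q^w_h$. Both $p^v_h$ and $p^w_h$ are at least $q^v_h$. So $w$ buys $h$ neither from $v$ nor from herself, and her cheapest seller is her other neighbor $w'$. Since $p^{w'}_h<p^w_h$, consumer $w'$ does not buy $h$ from $w$ either. Thus $v$ buys all of $e^w_h$, and none of $h$ flows back across the edge. This forces $e^w_h<M$.

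Somebody buys from each seller, so $p^w_h=\max_{v\in N(w)}q^v_h$. If $e^w_h=M$, the previous paragraph shows that $p^w_h=q^w_h\ge q^v_h$ for all $v\in N(w)$. This proves the claims about money and about markets. The claim about border traders follows from the formulas for $p^w_h$ and $q^w_h$. □

Normalize the price of money to $1$. By Fact 2, every multiplier lies in $[1/4,2]$, and every stabilizer has multiplier $1$.

**Lemma 5.** *(Bands) $P_i\in J_i$ for every market $i$.*

*Proof.* Let $Z$ be the total net trade of the market's members in its good. It equals what they buy from the adjacent border traders minus what they sell to them. Apart from the market's stabilizer, all members have their kinks in this good within $[-24,24]$.

Suppose $P_i>\max J_i$. Then the stabilizer's net trade is at most $-1000$. Anyone with buying price $P_i$ has $\lambda P_i>1/4$, and so does not pass her last kink. Hence $Z\le-1000+31\cdot24=-256$. For the same reason, a border trader buys at most $21$ units from this market. So $Z\ge-42$, a contradiction.

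Suppose $P_i<\min J_i$. Then the stabilizer's net trade is at least $1000$. Every member has $\lambda P_i<4$, and so reaches her first kink. Hence $Z\ge256$. But the adjacent border traders supply at most $2$ units. □

*Proof of Theorem 1.* All prices of goods $1$ and $2$ now lie in $(1,2)$. Consider a consumer with target $\omega$ and buying prices $q$. Let $\sigma$ be the money she would have left after making the net trade $\omega$, so that $|\sigma|\le20$. Her optimal net trade equals $\omega$ in all goods but one, and that good absorbs $\sigma$:

| Consumer | $\sigma\ge0$ | $\sigma\le0$ |
|---|---|---|
| plain | money, $\lambda=1/4$ | money, $\lambda=2$ |
| $h$-buyer | good $h$, $\lambda=1/q_h$ | money, $\lambda=2$ |
| $h$-seller | money, $\lambda=1/4$ | good $h$, $\lambda=1/q_h$ |

Each entry follows from Fact 2 with the stated multiplier. For the two other goods, $\lambda$ times the price lies strictly between the two slopes at the target, so the optimum is unique.

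It follows that the pair installing $\pm\ell^+$ in good $h$ has a joint net demand for $h$ of value $\pm\ell^+$. Its joint net demand for the other non-money good is zero. Stabilizers and border traders likewise have zero net trade in their other non-money good.

Since $P_{i-2}>P_i$, the border trader of market $i$ sells her unit to market $i-2$. She has $\sigma=P_{i-2}-P_i>0$, so she spends exactly $P_{i-2}=c_{i-2}+\delta_{i-2}r_{i-2}$ on this good in market $i$.

Therefore the value of the excess demand in market $i$, leaving out its stabilizer, is
$$F_i-\nu_iP_i+c_{i-2}+\delta_{i-2}r_{i-2}=-\delta_{i-2}\Delta_i.$$
This also holds for $i=1$, where there is no border trader and $c_{-1}=r_{-1}=0$.

The stabilizer must cancel this excess demand. She is a net seller only if $P_i=\max J_i$, and a net buyer only if $P_i=\min J_i$. Since $-\delta_{i-2}$ has the sign of $\delta_i$, we conclude that $\Delta_i>0$ implies $r_i=B$ and that $\Delta_i<0$ implies $r_i=-B$.

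So every equilibrium encodes a relaxed run. By Lemmas 2 and 3, its two central prices locate a trichromatic square. The construction takes polynomial time, and Lemma 1 extends the reduction to $2^{-\pi(L)}$-equilibria. □

## 5 An Algorithm for Two Goods on a Tree

Now let $k=2$ and let the graph be a rooted tree. We describe equilibria by bilateral exchanges, in which each consumer buys good $1$ at one rate and sells it at a possibly higher one.

### 5.1 Trading Patterns

A *rate* is a price of good $1$ in units of good $2$. It is *critical* if, for some $v$, it is a slope of $u_{v1}$ divided by a slope of $u_{v2}$. Demand can be multivalued only at critical rates.

To handle these ties, we index rates by a parameter $\theta\in[0,\Theta]$. The rate $t_\theta$ is continuous, and affine between consecutive integers. It starts at half the least critical rate and ends at twice the greatest. It spends one unit interval rising to each critical rate, one unit interval *pausing* there, and a last unit interval rising to its final value.

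Fix a consumer, with endowment $e$. Let $d(\theta;\omega)$ be her optimal bundle at prices $(t_\theta,1)$ when her wealth is the value of the bundle $\omega$. During a pause her optimal bundles form a segment. We let $d$ traverse it at constant speed, starting from the end with the most of good $1$.

Optimal bundles are obtained by buying the pieces of $u_{v1}$ and $u_{v2}$ greedily, in order of slope per unit price. This has three consequences.

- Both coordinates of $d$ are nondecreasing in wealth.
- For fixed $\omega$, the functions $t_\theta d_1$ and $d_2$ are continuous and piecewise linear in $\theta$, with polynomially many pieces.
- On each piece outside the pauses, one good is held at a kink or at zero, and the budget determines the other.

Let $a\le b$ be parameters. Suppose the consumer pays out $O$ units of good $2$ to buy good $1$ at rate $t_a$, and takes in $I$ units of good $2$ by selling good $1$ at rate $t_b$. She is left with
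$$x=(e_1+O/t_a-I/t_b,\ \ e_2-O+I).$$
We say that she *accepts* $(a,b,O,I)$ if $0\le O\le e_2$, $0\le I\le t_be_1$, and there is a rate $\rho\in[t_a,t_b]$ such that:

- $x$ is optimal at prices $(\rho,1)$ among bundles that cost no more than $x$;
- $\rho=t_a$ if $O<e_2$, and $\rho=t_b$ if $I<t_be_1$.

**Definition 2.** *A* trading pattern *gives each consumer $v$ an interval $[a_v,b_v]$. It gives each edge a parameter $\theta$, lying in the intervals of both endpoints, and an exchange at rate $t_\theta$. We require:*

- *If $v$ gives $w$ a positive amount of good $1$ in return for good $2$, then $\theta=b_v=a_w$.*
- *Each $v$ accepts $(a_v,b_v,O_v,I_v)$, where $O_v$ and $I_v$ are the total amounts of good $2$ that she gives and receives.*

**Lemma 6.** *(Prices from Rates) Every trading pattern on a tree yields an equilibrium.*

*Proof.* For scale factors $\kappa_v>0$, define
$$p^v=\kappa_v(t_{b_v},\ \rho_v/t_{a_v}),\qquad \hat q^v=\kappa_v(\rho_v,1).$$
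For an edge at $v$ with rate $t$, the vector $\kappa_v\max(\rho_v/t,1)\,(t,1)$ lies coordinatewise between $\hat q^v$ and $p^v$. Working from the root, choose the scale factors so that the two endpoints of each edge give the same vector. Then $\hat q^v\le p^w$ for all $w\in N(v)$.

If $v$ gives good $1$ to $w$, the common vector equals both $(p^v_1,\hat q^v_2)$ and $(\hat q^w_1,p^w_2)$. So the exchange is balanced in value, and each party pays her own price $\hat q$. Let each $v$ buy the rest of her endowment from herself. Acceptance gives $p^v_h=\hat q^v_h$ whenever some of good $h$ remains.

All markets now clear and all budgets are exhausted. Each $v$ pays $\hat q^v$ for everything she buys, has no cheaper source, and holds a bundle that is optimal at those prices. □

A consumer who buys at $a$ and sells at $b\ge a$ has the following natural volumes of trade:
$$\mathrm{Out}(a,b)=\min\{e_2,\ t_a\,d_1(a;(0,e_2+t_be_1))\},$$
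$$\mathrm{In}(a,b)=\min\{t_be_1,\ d_2(b;(e_1+e_2/t_a,0))\}.$$
Since demand is monotone in wealth, $\mathrm{Out}$ is nondecreasing in $b$ and $\mathrm{In}$ is nonincreasing in $a$.

**Lemma 7.** *(Selling Out) For $a\le b$, either $\mathrm{Out}(a,b)=e_2$ or $\mathrm{In}(a,b)=t_be_1$. The consumer accepts $(a,b,\mathrm{Out}(a,b),\mathrm{In}(a,b))$.*

*Proof.* Both budget lines in the definitions pass through $\bar e=(e_2/t_a,\ t_be_1)$. So the two demands are $d^a=d(a;\bar e)$ and $d^b=d(b;\bar e)$. The inequality $\mathrm{Out}<e_2$ means $d^a_1<\bar e_1$, and $\mathrm{In}<t_be_1$ means $d^b_1>\bar e_1$.

Suppose both hold. If $t_a<t_b$, each demand lies strictly inside the budget set of the other, so each is strictly better than the other. If $t_a=t_b$, we contradict the fact that $d_1$ is nonincreasing during a pause.

If $\mathrm{Out}<e_2$, the final bundle is $d^a$, and we take $\rho=t_a$. If $\mathrm{In}<t_be_1$, it is $d^b$, and we take $\rho=t_b$. Otherwise it is $\bar e$, and $d^a_1\ge\bar e_1\ge d^b_1$. By continuity $d(\theta;\bar e)=\bar e$ for some $\theta\in[a,b]$, and we take $\rho=t_\theta$. □

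### 5.2 Offer Propagation

Give the root a dummy parent. An *offer curve* for $v$ is a continuous piecewise-linear function $y_v$ on $[0,\Theta]$ with two properties. First, $y_v(0)\le0\le y_v(\Theta)$. Second, for each $\theta$, the subtree of $v$ has a trading pattern in which the edge to the parent has parameter $\theta$ and brings $v$ a net amount $y_v(\theta)$ of good $2$. No condition is placed on the parent.

An offer curve lists only one possible exchange for each $\theta$. This suffices, because the root's curve has a zero, and a zero gives a trading pattern for the whole tree.

Suppose that the children of $v$ have sent their offer curves. For a set $C$ of children, put $S^\pm_C(\theta)=\sum_{c\in C}y_c(\theta)^\pm$. We omit the subscript when $C$ contains all children. Note that $S^+_C(0)=S^-_C(\Theta)=0$.

Call a partition $(C,D)$ of the children *valid on* $[a,b]$ if each $c\in C$ has $y_c\ge0$ somewhere in $[a,b]$, and each $c\in D$ has $y_c\le0$ somewhere in $[a,b]$. In that case the children can be made to contribute exactly $S^+_C(a)$ to $O_v$ and $S^-_D(b)$ to $I_v$. Indeed, give $c\in C$ the parameter $a$ if $y_c(a)>0$, and otherwise a zero of $y_c$ in $[a,b]$. Treat $D$ symmetrically. A valid partition stays valid when the interval grows.

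**Lemma 8.** *(Widening the Spread) Let $a_0\le b_0$, and let $C,D$ be sets of children.*

*(i) If $\mathrm{Out}(a_0,b_0)\le S^+_C(a_0)\le e_2$, then $v$ accepts $(a,\,b_0,\,S^+_C(a),\,\mathrm{In}(a_0,b_0))$ for some $a\le a_0$.*

*(ii) If $\mathrm{In}(a_0,b_0)\le S^-_D(b_0)\le t_{b_0}e_1$, then $v$ accepts $(a_0,\,b,\,\mathrm{Out}(a_0,b_0),\,S^-_D(b))$ for some $b\ge b_0$.*

*Proof.* For (i), if $\mathrm{Out}(a_0,b_0)=S^+_C(a_0)$, apply Lemma 7 with $a=a_0$. Otherwise $\mathrm{Out}(a_0,b_0)<e_2$, so $\mathrm{In}(a_0,b_0)=t_{b_0}e_1$. Since $S^+_C(0)=0$, some $a<a_0$ has $S^+_C(a)=\mathrm{Out}(a,b_0)$. By monotonicity, $\mathrm{In}(a,b_0)$ still equals $t_{b_0}e_1$. Now apply Lemma 7.

Part (ii) is the same, using $S^-_D(\Theta)=0$ and the monotonicity of $\mathrm{Out}$. □

**OfferProp** finds two parameters at which the children alone buy up one of $v$'s goods.

Let $\beta$ be the *largest* $\theta$ with $S^-(\theta)\ge t_\theta e_1$, or $-\infty$ if there is none. If $\beta$ is finite, let $D_1=\{c:y_c(\beta)\le0\}$ and let $C_1$ be its complement. Then $S^-_{D_1}(\beta)=t_\beta e_1$.

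The second parameter $\alpha$ is defined in two cases.

- *Case 1: $\beta$ is finite and $S^+(\beta)\ge e_2$.* Let $\alpha\le\beta$ be the least $\theta$ with $S^+_{C_1}(\theta)=e_2$. Put $C_2=\{c\in C_1:y_c(\alpha)\ge0\}$.
- *Case 2: otherwise.* Let $\alpha$ be the least $\theta>\beta$ with $S^+(\theta)=e_2$, or $+\infty$ if there is none. If $\alpha$ is finite, put $C_2=\{c:y_c(\alpha)\ge0\}$.

When $\alpha$ is finite, $S^+_{C_2}(\alpha)=e_2$, and we let $D_2$ be the complement of $C_2$.

Writing $t=t_\theta$ and $x=d(\theta;e)$, consumer $v$ sends her parent the function
$$
y_v(\theta)=\begin{cases}
-\big(\mathrm{Out}(\theta,\beta)-S^+_{C_1}(\theta)\big)^+ & \text{if }\theta\le\beta, &\text{(L)}\\[2pt]
x_2-e_2+\min\{S^+(\theta),tx_1\}-\min\{S^-(\theta),x_2\} & \text{if }\beta<\theta<\alpha, &\text{(M)}\\[2pt]
\big(\mathrm{In}(\alpha,\theta)-S^-_{D_2}(\theta)\big)^+ & \text{if }\theta\ge\max(\alpha,\beta). &\text{(R)}
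\end{cases}
$$
At a leaf, this is simply her net demand $x_2-e_2$.

**Lemma 9.** *(Offer Propagation) The function $y_v$ is an offer curve.*

*Proof.* We use the budget identity $tx_1+x_2=te_1+e_2$. We also have $\mathrm{Out}(\theta,\theta)=\min(e_2,tx_1)$ and $\mathrm{In}(\theta,\theta)=\min(te_1,x_2)$. Throughout the range of (M), and at its endpoints, $S^+\le e_2$ and $S^-\le te_1$.

*Continuity.* In Case 1 the range of (M) is empty. Both (L) and (R) vanish at $\beta$, since $S^+_{C_1}(\beta)\ge e_2$ and $D_2\supseteq D_1$.

In Case 2, at a finite $\beta$ we have $S^-=te_1$. There (M) becomes $\min(S^+,tx_1)-\min(e_2,tx_1)$, which equals (L). At a finite $\alpha$ we have $S^+=e_2$. There (M) becomes $\min(te_1,x_2)-\min(S^-,x_2)$, which equals (R).

*Endpoints.* At $\theta=0$, either (L) applies, or (M) applies with $x_2=S^+=0$. Both give $y_v(0)\le0$. At $\Theta$, either (R) applies, or (M) applies with $x_1=S^-=0$. Both give $y_v(\Theta)\ge0$.

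*A pattern for (R).* The function $E(b)=\mathrm{In}(\alpha,b)-S^-_{D_2}(b)$ is nonnegative at $\Theta$. Let $b\ge\theta$ be least with $E(b)\ge0$. Then $E(b)=y_v(\theta)$, and $b=\theta$ if this value is positive.

Apply Lemma 8(i) to $(\alpha,b)$ and $C_2$ to obtain $a\le\alpha$. The interval $[a,b]$ contains $\alpha$, $\max(\alpha,\beta)$ and $\theta$, so $(C_2,D_2)$ is valid on it. The children and the parent together give
$$O_v=S^+_{C_2}(a),\qquad I_v=S^-_{D_2}(b)+y_v(\theta)=\mathrm{In}(\alpha,b),$$
which $v$ accepts.

*A pattern for (L).* Let $a\le\theta$ be greatest with $\mathrm{Out}(a,\beta)\ge S^+_{C_1}(a)$. Apply Lemma 8(ii) to $(a,\beta)$ and $D_1$, and argue as for (R). The partition $(C_1,D_1)$ is valid on every interval containing $\beta$.

*A pattern for (M).* Suppose first that $S^+\le tx_1$ and $S^-\le x_2$. Take $a=b=\theta$, and give every edge at $v$ this parameter. Then
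$$O_v=\max(S^+,\ S^-+e_2-x_2)\le e_2,\qquad I_v=\max(S^-,\ S^++te_1-tx_1)\le te_1.$$
The final bundle is $x$, so $v$ accepts with $\rho=t$.

Suppose next that $S^+>tx_1$. Then $tx_1<e_2$, so $x_2>te_1\ge S^-$. Hence $y_v(\theta)=te_1-S^-\ge0$ and $\mathrm{In}(\theta,\theta)=te_1$. Partition the children by the sign of $y_c(\theta)$ and apply Lemma 8(i) with $a_0=b_0=\theta$. The children and the parent give $I_v=te_1$, as required.

Finally, if $S^->x_2$, then $y_v(\theta)=S^+-e_2\le0$ and $\mathrm{Out}(\theta,\theta)=e_2$. Lemma 8(ii) applies in the same way. □

After the curves reach the root, **OfferProp** takes the least zero of the root's curve. It then passes parameters back toward the leaves as in the proof of Lemma 9, and recovers prices by Lemma 6. It remains to show that neither the number of pieces nor the length of the numbers grows exponentially with the depth.

**Lemma 10.** *(Message Size) Every $y_v$ has polynomially many pieces, and all numbers in both passes have length polynomial in $L$.*

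The proof is in Section 7.3. Every step of the algorithm adds, compares or finds zeros of explicit piecewise-linear functions. We obtain our second theorem.

**Theorem 2.** *(OfferProp) Under Assumptions I and II, with two goods on any tree,* **OfferProp** *computes an exact equilibrium in time polynomial in $L$.*

## 6 Further Problems in Graphical Economics

We close with three questions that our results leave open.

*Two Goods beyond Trees.* **OfferProp** relies on trade being balanced across every edge. We do not know the complexity of exact equilibria with two goods on a cycle.

*Non-Separable Utilities.* Lemma 8 uses the fact that demand rises with wealth. For two goods and non-separable utilities, which **ADProp** allows, our argument gives no improvement.

*Learning.* By Theorem 1, unless PPAD $\subseteq$ FP, no efficiently simulable adjustment process reaches an $\varepsilon$-equilibrium of every three-good path in $\mathrm{poly}(L,\log(1/\varepsilon))$ rounds. Does some natural local process achieve this for two goods on trees?

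## 7 Appendix: Remaining Proofs

### 7.1 Proof of Lemma 1

Take an $\varepsilon$-equilibrium with $\varepsilon\le1/2$. Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(L)}$, for a polynomial independent of $\varepsilon$.

No bundle exceeds the total endowment, so each optimal utility $u_v^*$ is moderate. In particular all prices are positive. Since $v$ could spend everything on good $h$, the ratio $(p^v\cdot e^v)/q^v_h$ is moderate. Hence the ratio of any two prices at the same or adjacent consumers is moderate. By connectivity, so is the ratio of any two prices. Scale the prices so that the least is $1$.

Let $1/\mu_v$ be the slope per unit price of the last piece that $v$ buys in a greedy optimal plan. This is a multiplier, and $\mu_v$ is moderate. For a piece $s$ of $u_{vh}$, let $\sigma_s$ be its slope, $\ell_s$ its length, and $x_s$ the amount of it filled by $x^v_h$. Then
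$$
\begin{aligned}
\mu_v\big(u_v^*-u_v(x^v)\big)={}&\Big(p^v\cdot e^v-\sum_wp^w\cdot x^{vw}\Big)+\sum_{w,h}(p^w_h-q^v_h)x^{vw}_h\\
&+\sum_{h,s}\Big[(q^v_h-\mu_v\sigma_s)^+x_s+(\mu_v\sigma_s-q^v_h)^+(\ell_s-x_s)\Big].
\end{aligned}
$$
For an unbounded piece we have $\mu_v\sigma_s\le q^v_h$, and the last product is omitted. All terms are nonnegative, so each is at most a moderate multiple of $\varepsilon$.

Introduce the money variables $f^{vw}_h=p^w_hx^{vw}_h$ and $g_s=q^v_hx_s$. Consider the following linear constraints on $(p,q,\mu,f,g)$, where $w\in N(v)$ and $s$ ranges over the pieces of $u_{vh}$:
$$1\le q^v_h\le p^w_h,\qquad f^{vw}_h\ge0,\qquad 0\le g_s\le\ell_sq^v_h,$$
$$\sum_vf^{vw}_h=p^w_he^w_h,\qquad \sum_{w,h}f^{vw}_h=p^v\cdot e^v,\qquad \sum_wf^{vw}_h=\sum_sg_s.$$
Add the alternatives
$$(f^{vw}_h=0\ \text{ or }\ p^w_h=q^v_h),\qquad (g_s=0\ \text{ or }\ q^v_h\le\mu_v\sigma_s),\qquad (g_s=\ell_sq^v_h\ \text{ or }\ q^v_h\ge\mu_v\sigma_s).$$
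For an unbounded piece, only the second side of the last alternative is allowed. By Fact 2, every exact solution gives an equilibrium.

Our point satisfies all the constraints, and one side of each alternative, up to a moderate multiple of $\sqrt\varepsilon$. Select the less violated side of each alternative. This gives a linear system of size $\mathrm{poly}(L)$.

If the system were infeasible, it would have a Farkas certificate of polynomial length, and every point would violate some constraint by at least $2^{-\mathrm{poly}(L)}$. So for a suitable polynomial $\pi$ and $\varepsilon\le2^{-\pi(L)}$, the system is feasible. Linear programming finds a rational solution. □

### 7.2 Proof of Lemma 2

Call the registers $X,Y,A$. Assign the directions $(1,0)$, $(0,1)$, $(-1,-1)$ to the colors $1,2,3$.

Consider the nine *samples* $(X+j/9,\ Y+j/9)$, for $j=0,\dots,8$. A sample is *good* if both coordinates are within $4/9$ of an integer, and its color is then that of the nearest lattice point. Each coordinate spoils at most one sample, so at least seven are good. Their nearest lattice points are corners of a single unit square.

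*Evaluating one sample.* Fix $j$ and one of the two coordinates. We construct a subprogram that, on every input, restores $X$ and $Y$ and adds to $A$ a number in $[-1,1]$. If $X,Y\in[-10,K+9]$ and sample $j$ is good, this number is the chosen coordinate of the sample's direction.

Suppose for now that these conditions hold. First add $10+j/9$ to $X$ and $Y$. Regard their nearest integers, which are nonnegative, as stacks of bits of a fixed height, with the most significant bit on top.

Let $\chi$ be the ramp that is $0$ up to $-5/9$ and $1$ from $-4/9$ on. For an integer $\tau$, the value $\chi(R-\tau)$ indicates whether the integer nearest to $R$ is at least $\tau$. So four instructions can add to one register any integer-valued function of the top two bits of the other. These instructions preserve fractional parts.

In particular, we can push onto one stack any bits determined by the top two bits of the other. We can also *move* the top one or two bits to the other stack, in either order: copy them, and then use the copy to subtract them from their source. The heights of the stacks at each step are known in advance.

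Placed top to top, the two stacks form a tape. On it we can move a head, exchange adjacent bits, and insert the NAND of two adjacent bits or a copy of a bit. Thus polynomially many instructions evaluate any given Boolean circuit.

Use them to make the top two bits of $X$ spell $w+1$, where $w\in\{-1,0,1\}$ is the desired coordinate. If that stack then has height $b$, add
$$-1+\chi(X-2^{b-2})+\chi(X-2^{b-1})$$
to $A$. Finally, undo all the instructions on $X$ and $Y$ in reverse order.

The inverse of $R\leftarrow R+\varphi(R')$ is $R\leftarrow R-\varphi(R')$ on *all* real inputs. So $X$ and $Y$ are always restored, and the amount added to $A$ always lies in $[-1,1]$.

*The programs.* Program $\Pi_X$ runs the nine subprograms for the first coordinate, which leaves a number $G_1\in[-9,9]$ in $A$. It then executes
$$A\leftarrow A+\operatorname{med}(-1,X,K),\qquad X\leftarrow X-\operatorname{med}(-10,A,K+9).$$
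Program $\Pi_Y$ does the same for the second coordinate and the register $Y$. The hypothesis of the lemma thus reads
$$X-\operatorname{med}(-1,X,K)=G_1,\qquad Y-\operatorname{med}(-1,Y,K)=G_2.$$
It implies $X,Y\in[-10,K+9]$, so all good samples are evaluated correctly.

Let $n_c$ be the number of good samples of color $c$. Then $G_1$ is within $2$ of $n_1-n_3$. If $n_1-n_3>2$, then $G_1>0$, so $X>K$ and $n_1=0$, a contradiction. If $n_3-n_1>2$, then $X<-1$ and $n_3=0$, again a contradiction. Hence $|n_1-n_3|\le2$.

In the same way $|n_2-n_3|\le2$, since $Y>K$ excludes color $2$ and $Y<-1$ excludes color $3$. If some $n_c$ were zero, these two bounds would allow at most six good samples. So all three colors occur. □

### 7.3 Proof of Lemma 10

*Number of pieces.* Each of (L), (M), (R) has the form
$$y_v=g_0+\min\Big\{\sum_{c\in C}y_c^+,\ g_1\Big\}-\min\Big\{\sum_{c\in D}y_c^-,\ g_2\Big\}. \tag{5}$$
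Here $C,D$ are sets of children, possibly overlapping, and $g_1,g_2\ge0$. The three *local functions* $g_0,g_1,g_2$ are piecewise linear with polynomially many pieces.

Cut $[0,\Theta]$ at every consumer's $\alpha$ and $\beta$, and at the breakpoints of all local functions. This gives polynomially many intervals. On each we have a fixed tree of formulas (5) with affine local functions. Let $f(n)$ be the largest number of pieces that such a tree with at most $n$ nodes can produce. It suffices to show $f(n)=n^{O(1)}$.

As a function of the value $\eta$ of one child, (5) equals $y^\circ+\operatorname{med}(l,\eta,l')$. Here $y^\circ$ is its value with that child deleted, and $l\le0\le l'$ do not depend on $\eta$. A composition of such maps is again a translation followed by a truncation. So for any node $w$ other than the root,
$$y_{\rm root}=\operatorname{med}\Big(y_{-\infty},\ \ y_w+\sum y^\circ,\ \ y_{+\infty}\Big).$$
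The sum runs over the proper ancestors of $w$, each with its child toward $w$ deleted. The functions $y_{\pm\infty}$ are the root's values when $y_w$ is replaced by $\pm\infty$.

Choose $w$ to be a deepest node whose subtree has more than $n/2$ nodes. Let $R$ be the set of nodes outside that subtree. Then $|R|<n/2$, and each child of $w$ has a subtree with at most $n/2$ nodes. If $w$ is the root, we use (5) directly.

Otherwise, each of $y_{\pm\infty}$ is given by a tree of formulas (5) on $R$, because a saturated minimum can be absorbed into $g_0$. The functions $y^\circ$ are given by such trees on disjoint parts of $R$.

The number of pieces of a sum is at most the total number in its summands. For a minimum or maximum of two functions, it is at most twice that total. Hence, for an absolute constant $c$, our tree produces at most
$$c\Big(1+\sum_jf(n_j)\Big)\ \text{pieces},\qquad\text{where } n_j\le n/2\ \text{ and }\ \sum_jn_j\le3n.$$
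Since $\sum_jn_j^\gamma\le6(n/2)^\gamma$ for $\gamma\ge1$, induction gives $f(n)\le f(1)\,n^\gamma$ for a large enough constant $\gamma$.

*Numbers in the first pass.* Scale all quantities by a common factor so that endowments and kinks are integers, and let $W$ be their sum. The local functions at $v$ depend on the children only through
$$\xi=e_2/t_\alpha\ \text{ in (R)},\qquad \zeta=t_\beta e_1\ \text{ in (L)}.$$
These are the amounts of good $1$ and good $2$ that children hand over at $\alpha$ and $\beta$. So both are at most $W$.

Outside the pauses, each piece of $y_v$ has the form $At+A'$. By (5), it is a signed sum of $O(n)$ pieces of local functions, so $|A|,|A'|=O(nW)$.

Let $n_v$ be the size of the subtree of $v$. We claim that $A$ and $A'$ have a common denominator at most $H^{n_v}$, for a suitable $H=2^{\mathrm{poly}(L)}$. We argue by induction. The claim is immediate for (M), whose local functions have integer coefficients.

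Consider (R), and put $Q=\prod_{c\in C_2}H^{n_c}$. If $t_\alpha$ is critical or $\alpha=\Theta$, then $\xi$ has denominator at most $H$. Otherwise, just to the left of $\alpha$, the sum that defines $\alpha$ is less than $e_2$ and only children in $C_2$ contribute to it. Thus $At_\alpha+A'=e_2$ for some $A\ne0$ and $A'$ of magnitude $O(nW)$ with a common denominator at most $Q$. It follows that
$$\xi=e_2A/(e_2-A')$$
has denominator at most $HQ$. Formula (R) uses only $\xi$ and the children in $D_2$, *which is disjoint from $C_2$*. Multiplying denominators gives the bound $H^{n_v}$.

For (L), if $t_\beta$ is critical or $\beta=0$, then $\zeta$ has denominator at most $H$. Otherwise, just to the right of $\beta$, we have $S^-<te_1$ and only children in $D_1$ contribute. So $\zeta=e_1A'/(e_1-A)$, where $A\ne e_1$ and $A'$ come from $D_1$. Formula (L) uses only $\zeta$ and the children in $C_1$, so the same bound follows. This proves the claim.

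Hence every $\xi$ and $\zeta$ has polynomial length. So do the coefficients of all local functions, including those on pauses. By (5), the same holds for all pieces of all curves, and therefore for their breakpoints and for every $\alpha$ and $\beta$.

*Numbers in the second pass.* The least zero of the root's curve has polynomial length. Whenever the construction calls for a zero, choose the one nearest the point where the search starts. It is either that point or the zero of a nonconstant linear piece.

Apart from the choice of piece and of the set of children, the only functions searched that depend on the current parameters are those of Lemma 8. Their pieces have coefficients that are affine in $t_{b_0}$ or in $1/t_{a_0}$.

So $a_v$, $b_v$ and the parameter of each child are fractional-linear functions, possibly constant, of the parameter that $v$ receives. The coefficients of these functions have polynomial length. Lengths therefore grow by only an additive polynomial at each level.

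Finally, the rates at which a given bundle is optimal form an interval whose positive finite endpoints are critical. So $\rho_v$ can be chosen among $t_{a_v}$, $t_{b_v}$ and the critical rates. Each scale factor in Lemma 6 is then a product of $O(n)$ numbers of polynomial length. □
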